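# ON THE LOCAL CONVERGENCE OF SAFEGUARDED MULTIPLIER UPDATE METHODS UNDER A WEAK ERROR BOUND

Claude

*Autonomous unpublished manuscript*

Tapia's convergence theorem for the squared slack multiplier update method assumes regularity, strict complementarity and an invertible linearization. We replace all three by one condition: near a given Karush–Kuhn–Tucker point, the distance to the set of such points is of smaller order than the square root of the residual. The second derivatives are assumed Lipschitz. A safeguarded form of the method is then locally Q-quadratic with exact Hessians, Q-linear with differences, and Q-superlinear with secant updates. For DFP and BFGS we retain the usual assumption of a positive definite Hessian.

Apart from finitely many corrections, each iteration solves one linear system. A correction may involve a number of convex subproblems that is exponential in the number of degenerate constraints, but one suffices at a noncritical multiplier. We also show that if "of smaller order" is weakened to "of the same order", no deterministic method using a bounded number of evaluations per iteration can guarantee superlinear convergence.

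## INTRODUCTION AND PRELIMINARIES

We consider the problem

(1) $$\text{minimize } f(x),\quad\text{subject to } g_i(x)=0\ (i\in\mathcal E),\quad g_i(x)\le 0\ (i\in\mathcal I),$$

with $x\in R^n$ and $p$ constraints. Put

$$u=(x,\lambda),\qquad \ell(u)=f(x)+\lambda^Tg(x),\qquad F(u)=\nabla\ell(u),\qquad K(u)=\nabla^2\ell(u).$$

The coordinates of $u$ are indexed by the disjoint union $\mathcal X\cup\mathcal E\cup\mathcal I$, where $\mathcal X$ indexes $x$. Thus $u_i=\lambda_i$ and $F_i=g_i$ for a constraint index $i$. Define

(2) $$\varphi_j(u,v)=v_j\ \ (j\in\mathcal X\cup\mathcal E),\qquad \varphi_i(u,v)=\min(u_i,-v_i)\ \ (i\in\mathcal I).$$

Vector norms are Euclidean, and $\varphi$ is 1-Lipschitz in $v$. The residual is $r(u)=|\varphi(u,F(u))|$. Its zero set $S$ is the set of Karush–Kuhn–Tucker (KKT) points, and we write $D(u)=\operatorname{dist}(u,S)$.

We fix $u^*=(x^*,\lambda^*)\in S$ and assume throughout that $f$ and $g$ have Lipschitz second derivatives near $x^*$. Near $u^*$ we then have $r(u)=O(D(u))$ and, for some $L\ge1$,

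(3) $$|F(u+d)-F(u)-K(u)d|\le L|d|^2 .$$

Let $K(u,B)$ denote $K(u)$ with its block $\nabla_x^2\ell(u)$ replaced by $B$. Three choices of $B$ will be used.

**Newton's Method:** $B=\nabla_x^2\ell(u)$.

**Discrete Newton's Method:** $B$ is the symmetric part of the forward difference approximation to $\nabla_x^2\ell(u)$ with increment $h$. Its error is $O(h)$.

**Secant Methods:** After a step from $u$ to $u^+$, the matrix receives the Broyden, PSB, DFP or BFGS update (see Dennis and Moré (1977)) for the pair

$$s=x^+-x,\qquad w=\nabla_x\ell(x^+,\lambda^+)-\nabla_x\ell(x,\lambda^+).$$

It is left unchanged if $s=0$. Whenever DFP or BFGS is used, we assume that $\nabla_x^2\ell(u^*)$ is positive definite.

**The Squared Slack Multiplier Update Method:**

Tapia (1980) adds a slack $z_i=\frac12y_i^2$ to each inequality. Before elimination, his formulas (46)–(47) read

(4) $$\begin{aligned}Bs+\nabla_x\ell(x,\lambda^+)&=0,\\ g_i+\nabla g_i^Ts&=0&&(i\in\mathcal E),\\ \lambda_i\,(g_i+z_i+\nabla g_i^Ts)&=2z_i\lambda_i^+&&(i\in\mathcal I).\end{aligned}$$

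His Theorem 2 states that the Newton, discrete Newton and secant versions are locally Q-quadratic, Q-linear and Q-superlinear, respectively. It assumes independent active gradients, strict complementarity and invertibility.

Choosing $z_i=0$ in (4) imposes constraint $i$ as an equality, and choosing $\lambda_i=0$ removes it. Tapia proposes combining these choices with a third category of undecided constraints, but leaves the rules open. We give such rules below.

**Methods for Degenerate Problems:**

Stabilized sequential quadratic programming, due to Wright (1998), solves a quadratic program at each iteration. Fernández and Solodov (2010) proved its superlinear convergence under second order sufficiency alone, and Fernández (2013) treated secant updates.

Active constraints can be identified by comparison with a power of the residual, as in Facchinei, Fischer and Kanzow (1998). Methods that then solve only linear systems were given by Izmailov and Solodov (2004) and Wright (2005) under second order sufficiency, and by Daryina, Izmailov and Solodov (2004) for isolated solutions. Dan, Yamashita and Fukushima (2002) treated nonisolated solutions of monotone complementarity problems by identifying the degenerate indices of the limit. We borrow this idea.

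The LP-Newton method of Facchinei, Fischer and Herrich (2014) allows nonisolated solutions of nonconvex problems and solves a linear program at each iteration. Its analysis for KKT systems by Fischer, Herrich, Izmailov and Solodov (2016) rests on Lipschitz error bounds for the individual smooth pieces of the system. For convex composite problems, Mordukhovich, Yuan, Zeng and Zhang (2023) obtained superlinear convergence under Hölder error bounds with exponent above $\frac12$. See Lee and Wright (2026) for recent work on such proximal Newton methods.

**The Error Bound:**

In place of Tapia's three conditions we assume

(5) $$D(u)^2/r(u)\to0\qquad\text{as } u\to u^*,\ u\notin S .$$

This holds whenever $D=O(r^\gamma)$ for some $\gamma>\frac12$. The case $\gamma=1$ already includes Tapia's conditions, second order sufficiency and the piecewise bounds just mentioned. An example below shows that (5) is strictly weaker than $D=O(r)$.

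We know of no earlier quadratically convergent method for (1) under an exponent $\gamma<1$. Nor do we know of a superlinearly convergent secant method for (1) under an error bound alone.

## DEGENERATE CONSTRAINTS

The method runs in phases. Within a phase, the choices for $z$ and $\lambda$ are held fixed.

The *fresh matrix* at $u$ is $\nabla_x^2\ell(u)$ in the Newton version. In the other versions it is the difference approximation with $h=r(u)$. In all cases its error is $O(r(u))$.

**Three Categories of Constraints:**

At a point $u$, put $\tau=r(u)^{1/3}$ and divide $\mathcal I$ into removed, binding and undecided constraints:

(6) $$\begin{aligned}\mathcal R&=\{i:\,-g_i(x)>\tau\},\\ \mathcal B&=\{i:\,-g_i(x)\le\tau,\ \lambda_i>\tau\},\\ \mathcal U&=\{i:\,-g_i(x)\le\tau,\ \lambda_i\le\tau\}.\end{aligned}$$

Let $\mathcal C=\mathcal X\cup\mathcal E\cup\mathcal B$ and $\mathcal A=\mathcal C\cup\mathcal U$.

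With $B$ the fresh matrix, examine the columns of $K(u,B)_{\mathcal A\mathcal A}$ in a fixed order in which $\mathcal C$ precedes $\mathcal U$. Keep a column if its distance from the span of those already kept exceeds $\tau$. The indices of the kept columns form the *working set* $W$.

**Choices for λ and z:**

The trial step $d$ is defined by

(7) $$\begin{aligned}d_i&=-\lambda_i&&(i\in\mathcal R\cup(\mathcal U\setminus W)),\\ d_j&=0&&(j\in\mathcal C\setminus W),\\ [F(u)+K(u,B)d]_W&=0.\end{aligned}$$

This is (4) with the inequalities in $W$ imposed as equalities and those in the first line removed. The variables and multipliers in $\mathcal C\setminus W$ are held fixed, and their equations are dropped. We set $z_i=0$ for $i\in W\cap\mathcal I$, and $z_i=\max(-g_i(x),0)$ for the other inequalities.

Let $\rho$ be the residual at which the current phase opened. The trial step is accepted if $K(u,B)_{WW}$ is invertible and

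(8) $$\|K(u,B)_{WW}^{-1}\|\le\rho^{-1/2},\qquad |d|\le r(u)^{3/4},\qquad r(u+d)\le\tfrac12r(u).$$

**The Correction Step:**

At a point $u$, form the sets (6) and the fresh matrix $B$, and write $v=F(u)+K(u,B)d$. For $P\subset\mathcal I$ define

(9) $$m_P(d)=\sum_{j\in\mathcal X\cup\mathcal E\cup P}v_j^2+\sum_{i\in P}\min(\lambda_i+d_i,0)^2+\sum_{i\in\mathcal I\setminus P}\big[(\lambda_i+d_i)^2+\max(v_i,0)^2\big]+|d|^4 .$$

Each $m_P$ is convex and coercive. The *correction* is a vector $d$ minimizing $m_P(d)$ over all $d$ and all $P$ with $\mathcal B\subset P\subset\mathcal B\cup\mathcal U$. The last term plays the part of the proximal term in the Gauss–Newton method of Nesterov (2007).

**The Safeguarded Multiplier Update Method:**

Start at $u_0$, and stop whenever $r(u)=0$.

1. Open a phase. Set $\rho=r(u)$, let $B$ be the fresh matrix, and choose the sets (6) and $W$.
2. Compute (7). If it is accepted, replace $u$ by $u+d$, renew $B$, and repeat this step. The discrete Newton version uses $h=\rho$ throughout the phase.
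3. Otherwise discard the trial step, add the correction to $u$, and return to step 1.

We write $u_k$ for the successive iterates and $r_k=r(u_k)$.

## LOCAL CONVERGENCE

Condition (5) is assumed in this section. The equations selected in a phase need not imply the KKT conditions, and the system formed by all active constraints need not have an error bound. We therefore examine only the points at which a phase ends. Such points turn out to satisfy a Lipschitz estimate relative to the limit of the iteration, and this estimate shows that a late phase cannot end.

**Proposition 1.** There is $c\ge1$ such that, for all $u\notin S$ near $u^*$, the correction satisfies

(10) $$|d|\le cD(u),\qquad r(u+d)\le cD(u)^2 .$$

**Proof.** Let $\hat u$ be a point of $S$ nearest to $u$. By (5), $D(u)=o(\tau)$. Hence $\hat\lambda_i>0$ on $\mathcal B$ and $g_i(\hat x)<0$ on $\mathcal R$. The set $\hat P=\{i\in\mathcal I:\hat\lambda_i>0\}$ is therefore admissible, and

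(11) $$g_i(\hat x)=0\ \ (i\in\hat P),\qquad \hat\lambda_i=0\ \ (i\in\mathcal I\setminus\hat P).$$

For $\hat d=\hat u-u$, (3) gives

$$|F(u)+K(u,B)\hat d-F(\hat u)|=O(|\hat d|^2+r(u)|\hat d|)=O(D(u)^2).$$

Together with (11), this yields $m_{\hat P}(\hat d)=O(D(u)^4)$.

For all real $a,b$ we have $\min(a,b)^2\le b^2+\min(a,0)^2$, and likewise with $a$ and $b$ exchanged. Thus

$$|\varphi(u+d,v)|^2+|d|^4\le m_P(d)$$

for every $P$ and $d$. The correction consequently has $|d|=O(D(u))$ and $|\varphi(u+d,v)|=O(D(u)^2)$. Finally, $|F(u+d)-v|=O(|d|^2+r(u)|d|)=O(D(u)^2)$. ∎

Put $\theta=1/(8c\sqrt L)$. Choose an open ball $\Omega$ about $u^*$ on which (3) and (10) hold and

(12) $$D(u)\le\theta\,r(u)^{1/2},\qquad r(u)^{1/4}\le\theta .$$

For DFP and BFGS, we take $\Omega$ so small that the fresh matrices are positive definite and $w^Ts>0$ for $s\ne0$. The updates are then well defined.

**Proposition 2.** If $u_0$ is sufficiently near $u^*$, the iterates remain in $\Omega$ and $r_{k+1}\le\frac12r_k$. They stop at, or converge to, a point $\bar u\in S\cap\Omega$, and $|u_k-\bar u|\le\frac12r_k^{1/2}$. At every iterate $u$ where a correction is made,

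(13) $$|u-\bar u|\le2cD(u).$$

**Proof.** By (8), (10) and (12), every step from an iterate in $\Omega$ has length at most $c\theta r_k^{1/2}$ and at least halves the residual. The steps from $u_k$ onward therefore have total length at most

$$4c\theta r_k^{1/2}\le\tfrac12r_k^{1/2}.$$

Induction proves the first assertions. After a correction at $u$ the residual is at most $cD(u)^2$. Hence $|u-\bar u|\le cD(u)+\frac12\sqrt c\,D(u)$, which gives (13). ∎

**Proposition 3.** For each $\bar u\in S\cap\Omega$ there is $\bar c$ such that every $u$ sufficiently near $\bar u$ and satisfying (13) also satisfies

(14) $$|u-\bar u|\le\bar c\,r(u).$$

**Proof.** The map $\psi(e)=\varphi(\bar u+e,\,F(\bar u)+K(\bar u)e)$ is piecewise affine, and $\psi(0)=0$. By the theorem of Robinson (1981) on polyhedral multifunctions, there is $\kappa$ such that

$$\operatorname{dist}(e,\psi^{-1}(0))\le\kappa|\psi(e)|$$

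whenever $|\psi(e)|$ is small enough.

Let $\delta=u-\bar u\neq0$. By (3), $|\psi(\delta)|\le r(u)+L|\delta|^2$. So there is a zero $e$ of $\psi$ with

(15) $$|e-\delta|\le\kappa\big(r(u)+L|\delta|^2\big).$$

Suppose that $|e-\delta|\le|\delta|/(8c)$. Then $|e|\le2|\delta|$, and (3) gives $r(\bar u+e)\le4L|\delta|^2$. Applying (12) at $\bar u+e$, we obtain

$$D(u)\le|e-\delta|+D(\bar u+e)\le\frac{|\delta|}{8c}+2\theta\sqrt L\,|\delta|=\frac{3|\delta|}{8c}.$$

This contradicts (13). Hence $|e-\delta|>|\delta|/(8c)$. For small $\delta$, (15) now gives (14) with $\bar c=16c\kappa$. ∎

The next result is the bounded deterioration argument of Broyden, Dennis and Moré (1973), applied to one phase.

**Proposition 4.** Let $u_0$ be sufficiently near $u^*$. Consider a phase with opening residual $\rho$, and let $\tilde u$ be its last iterate, or its limit if it is infinite. Throughout the phase,

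(16) $$|u_k-\tilde u|\le3r_k^{3/4},\qquad \|K(u_k,B_k)-K(\tilde u)\|\le C\rho^{3/4},$$

where $C$ is independent of $u_0$ and of the phase. In an infinite secant phase,

(17) $$|(B_k-\nabla_x^2\ell(\tilde u))s_k|=o(|s_k|).$$

**Proof.** Summing the step bounds in (8) gives the first inequality. The second follows at once for the Newton and discrete Newton versions.

For the secant versions, put $H=\nabla_x^2\ell(\tilde u)$. DFP and BFGS are invariant under linear changes of variables, so for them we may assume $H=I$. The changes of variables involved, and their inverses, are uniformly bounded.

Let $G=B-H$, $e=s/|s|$, $Q=I-ee^T$ and $a=QGe$. If $w=Hs$, direct substitution gives

$$G^+=\begin{cases}GQ&\text{(Broyden)},\\ QGQ&\text{(PSB, DFP)},\\ QGQ-aa^T/(1+e^TGe)&\text{(BFGS)}.\end{cases}$$

In the Frobenius norm, $\|QGQ\|_F^2\le\|GQ\|_F^2=\|G\|_F^2-|Ge|^2$. The additional BFGS term changes the squared norm by $O(\|G\|\,|Ge|^2)$. For small $G$, all four updates thus satisfy

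$$\|G^+\|_F^2\le\|G\|_F^2-\tfrac12|Ge|^2.$$

The actual pairs have $|w_k-Hs_k|=O(r_k^{3/4})|s_k|$. Each update is a smooth function of $(B,e,w/|s|)$ near $(H,e,He)$. Therefore, as long as $G_k$ is small and $s_k\ne0$,

$$\|G_{k+1}\|_F\le\big(\|G_k\|_F^2-\tfrac12|G_ke_k|^2\big)^{1/2}+O(r_k^{3/4}).$$

The opening error and the sum of the last terms are both $O(\rho^{3/4})$, so (16) follows by induction. Squaring and summing gives $\sum|G_ke_k|^2<\infty$, and hence (17). ∎

**Proposition 5.** Let $u_0$ be sufficiently near $u^*$. There is $\bar\rho>0$, depending on the run only through $\bar u$, such that no phase with opening residual $\rho\le\bar\rho$ ends in a correction.

**Proof.** In this proof, constants may depend on $\bar u$. Suppose that a phase with small $\rho$ ends in a correction at $u$. Write $r=r(u)\le\rho$, $\delta=u-\bar u$ and $\bar K=K(\bar u)$. We shall show that the trial step at $u$ satisfies (8), which is a contradiction.

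Propositions 2 and 3 give $\delta=O(r)$. By (16), with $\tilde u=u$, all iterates of the phase are within $O(\rho^{3/4})$ of $\bar u$. All its matrices $K(u_k,B_k)$ are within $O(\rho^{3/4})$ of $\bar K$.

*The sets chosen at the opening.* The tolerance $\rho^{1/3}$ tends to zero but dominates $\rho^{3/4}$. Hence

$$\mathcal R=\{i\in\mathcal I:g_i(\bar x)<0\},\qquad \mathcal B=\{i\in\mathcal I:\bar\lambda_i>0\},$$

and $\bar\lambda_i=g_i(\bar x)=0$ on $\mathcal U$. In particular, $F_{\mathcal A}(\bar u)=0$.

The distance from a column to the span of given independent columns is a locally Lipschitz function of the matrix. By induction over the columns, a column is therefore kept exactly when the corresponding column of $\bar K_{\mathcal A\mathcal A}$ lies outside the span of its predecessors. We draw two conclusions about $\bar K_{\mathcal A\mathcal A}$.

(a) Its columns indexed by $W$ are a basis of its column space. By symmetry, its rows indexed by $W$ span its row space.

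(b) Its columns indexed by $W\cap\mathcal U$ are independent modulo the span of all its columns indexed by $\mathcal C$.

*The length of the trial step.* If $\bar K_{WW}e=0$, then (a) gives first $\bar K_{\mathcal AW}e=0$ and then $e=0$. Thus $\bar K_{WW}$ is invertible and $\|K(u,B)_{WW}^{-1}\|=O(1)$.

Since $F_W(u)$ and $\lambda_{\mathcal R\cup\mathcal U}$ are $O(|\delta|)$, (7) gives $d=O(r)$. The first two tests in (8) therefore hold for small $\rho$.

*The new residual.* Put $\delta^+=\delta+d$ and $\eta=\rho^{3/4}r$, so that $r^2\le\eta$. By (7),

(18) $$\delta_i^+=0\qquad(i\in\mathcal R\cup(\mathcal U\setminus W)),$$

and

$$(\bar K\delta^+)_W=\big[\bar K\delta-F(u)\big]_W+\big[(\bar K-K(u,B))d\big]_W=O(\eta).$$

By (18), the left side equals $\bar K_{W\mathcal A}\delta^+_{\mathcal A}$. Conclusion (a) extends the estimate to the dropped equations:

(19) $$\bar K_{\mathcal A\mathcal A}\,\delta_{\mathcal A}^+=O(\eta).$$

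It follows from (3) that $F_{\mathcal A}(u+d)=O(\eta)$.

Next project (19) onto the orthogonal complement of the columns indexed by $\mathcal C$. By (18), only the columns indexed by $W\cap\mathcal U$ contribute, and (b) gives $\delta^+_{W\cap\mathcal U}=O(\eta)$. Thus all the new multipliers in $\mathcal U$ are $O(\eta)$.

We can now bound each component of the residual at $u+d$. The components in $\mathcal X\cup\mathcal E$ are $O(\eta)$. For $i\in\mathcal U$, both arguments of the minimum are $O(\eta)$. For $i\in\mathcal B$, the multiplier is bounded away from zero and the constraint value is $O(\eta)$. For $i\in\mathcal R$, the multiplier is zero and the constraint is strictly satisfied.

Hence $r(u+d)=O(\rho^{3/4})\,r$, and the third test also holds for small $\rho$. ∎

**Theorem 1.** Let $f$ and $g$ have Lipschitz second derivatives near $x^*$, and let the KKT point $u^*$ satisfy (5). For DFP and BFGS, assume also that $\nabla_x^2\ell(u^*)$ is positive definite.

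From every $u_0$ sufficiently near $u^*$, the safeguarded multiplier update method stops at, or converges to, a KKT point $\bar u$ with $|\bar u-u_0|\le\frac12r(u_0)^{1/2}$. It makes finitely many corrections, and none if $u^*$ is isolated in $S$. If it does not stop, then in the variables $(x,z,\lambda)$:

(i) the Newton version converges Q-quadratically;

(ii) the discrete Newton version converges Q-linearly;

(iii) the Broyden, PSB, DFP and BFGS versions converge Q-superlinearly, and eventually evaluate $g$ and the first derivatives at only one new point per iteration.

**Proof.** Proposition 2 gives convergence. The opening residuals of successive phases at least halve, so Proposition 5 permits only finitely many corrections. If $u^*$ is isolated, then $\bar u=u^*$ for all nearby starts. The number $\bar\rho$ is then fixed, and Proposition 5 applies to the first phase.

Suppose the run is infinite, and let $\rho$ be the opening residual of its last phase. We do not assume $\rho\le\bar\rho$. After the first step of this phase, the coordinates outside $W$ are constant. We may therefore regard $d_k$ and $\delta_k=u_k-\bar u$ as vectors indexed by $W$. Put

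$$M_k=K(u_k,B_k)_{WW},\qquad \bar M=K(\bar u)_{WW}.$$

Since $F_W(u_k)=-M_kd_k\to0$, we have $F_W(\bar u)=0$. Also $M_k\delta_{k+1}=M_k\delta_k-F_W(u_k)$. By (3) and (8),

(20) $$|\delta_{k+1}|\le\rho^{-1/2}\big(|(M_k-\bar M)\delta_k|+L|\delta_k|^2\big).$$

By (16), this implies $|\delta_{k+1}|=O(\rho^{1/4})|\delta_k|$, with a constant independent of $u_0$. As $\rho\le r(u_0)$ is small, all versions converge Q-linearly in $u$.

For Newton's method, $\|M_k-\bar M\|=O(|\delta_k|)$, so (20) gives Q-quadratic convergence.

For the secant methods, substitute $\delta_k=\delta_{k+1}-d_k$ in the first term of (20). The part containing $\delta_{k+1}$ is at most $C\rho^{1/4}|\delta_{k+1}|$ and can be moved to the left. By (17),

$$|(M_k-\bar M)d_k|\le|(B_k-\nabla_x^2\ell(\bar u))s_k|+O(|\delta_k||d_k|)=o(|\delta_k|).$$

Thus $|\delta_{k+1}|=o(|\delta_k|)$.

Finally, put $\bar z=-g_{\mathcal I}(\bar x)$. This vector is nonnegative and vanishes on $W\cap\mathcal I$. Our choice of slacks therefore gives $|z_k-\bar z|=O(|x_k-\bar x|)$, with a constant independent of $u_0$. All three rates carry over to $(x,z,\lambda)$. ∎

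## THE ERROR BOUND AND THE COST OF THE SAFEGUARD

**An Example without a Lipschitz Error Bound:**

Consider the problem

(21) $$\begin{aligned}&\text{minimize }\ \tfrac12(x_2+x_3-x_1^4)^2+\tfrac12x_1^2x_2^2-\tfrac12x_4^2,\\ &\text{subject to }\ -x_2\le0,\quad -x_3\le0,\quad x_4^2\le0,\end{aligned}$$

at $u^*=0$. The point $x^*=0$ is a global minimizer. One active gradient vanishes, all three multipliers vanish, and the Lagrangian has negative curvature along $x_4$. The points

(22) $$x=(a,0,a^4,0),\qquad\lambda=(0,0,\lambda_3),\quad\lambda_3\ge0,$$

belong to $S$, so neither the solution nor the multiplier is isolated.

We verify (5). Put $t=x_2+x_3-x_1^4$ and $r=r(u)$. Near the origin, the definition of the residual gives $x_4=O(r)$, $\lambda_3\ge-r$, and

$$\lambda_1=t+x_1^2x_2+O(r),\qquad\lambda_2=t+O(r),$$

$$\min(t+x_1^2x_2,\;x_2)=O(r),\qquad\min(t,x_3)=O(r).$$

Thus $t$, $x_2$ and $x_3$ are bounded below by $-O(r)$. If $t$ exceeded a large multiple of $r$, the two minima would force $x_2,x_3=O(r)$, contradicting $t\le x_2+x_3$. Hence $t=O(r)$.

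It follows that $x_1^2x_2$, $\lambda_1$ and $\lambda_2$ are $O(r)$, and that $x_2\le x_1^4+O(r)$. Either $x_2=O(r)$ or $0<x_2\le2x_1^4$. In the second case, $x_2^3\le2(x_1^2x_2)^2=O(r^2)$.

The distance from $u$ to the set (22) is therefore $O(r^{2/3})$. So (5) holds, and (22) contains all nearby KKT points.

At $x=(a,a^4,0,0)$, $\lambda=0$, we have $D\ge a^4$ and $r\sim a^6$. No exponent greater than $\frac23$ is possible. Nevertheless, Theorem 1 gives Q-quadratic convergence for the Newton version and Q-superlinear convergence for the Broyden and PSB versions.

**The Square Root Threshold:**

The proof of Theorem 1 uses (5) only through the bound $D\le\theta r^{1/2}$ with a small constant $\theta$. With an arbitrary constant, no deterministic method can guarantee a superlinear rate. We show this by the resisting oracle technique of Nemirovsky and Yudin (1983).

**Theorem 2.** There are constants $L_0$ and $c_0$ with the following property. Let $\varepsilon>0$. Consider any deterministic method that starts from $x_0=0$ and chooses each $x_k\in R$ from the values of $f,f',f''$ at its earlier points. Then there is $f:R\to R$, with $L_0$-Lipschitz second derivative and a global minimizer $x^*\in[-\varepsilon,\varepsilon]$, such that

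$$|x-x^*|\le c_0|f'(x)|^{1/2}\ \text{ for all }x,\qquad |x_k-x^*|\ge\varepsilon\,4^{-k-1}\ \text{ for all }k.$$

**Proof.** Choose a function $\Theta$ with Lipschitz second derivative such that

$$\Theta(t)=|t|^3\ \ (|t|\ge1),\qquad\Theta(t)=|t-\tfrac12|^3\ \ (\tfrac14\le t\le\tfrac34),$$

with $\Theta'<0$ on $[-1,\frac14]$ and $\Theta'>0$ on $[\frac34,1]$. This is possible because the prescribed end values and slopes are consistent with these signs. Let $L_0$ be the Lipschitz constant of $\Theta''$, and let $\mu>0$ be the minimum of $|\Theta'|$ on the two intervals.

Put $a_k=\varepsilon4^{-k}$, $b_0=0$, $f_0(x)=|x|^3$ and $J_k=[b_k-a_k,b_k+a_k]$. Suppose that $f_k(x)=|x-b_k|^3$ on $J_k$, and that $x_0,\dots,x_{k-1}$ lie outside $J_k$.

When the method chooses $x_k$, take $\sigma=1$ if $x_k\le b_k$ and $\sigma=-1$ otherwise. Set $b_{k+1}=b_k+\sigma a_k/2$ and

$$f_{k+1}(x)=a_k^3\,\Theta\big(\sigma(x-b_k)/a_k\big)\qquad(x\in J_k),$$

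with $f_{k+1}=f_k$ elsewhere. Answer the query using $f_{k+1}$. Then $J_{k+1}\subset J_k$, $f_{k+1}(x)=|x-b_{k+1}|^3$ on $J_{k+1}$, and $\operatorname{dist}(x_k,J_{k+1})\ge a_k/4$. So the induction continues.

The scaling preserves $L_0$. Successive functions and their first two derivatives differ by $O(a_k)$. The limit $f$ therefore has an $L_0$-Lipschitz second derivative, and it agrees with every answer given.

Let $x^*$ be the common point of the intervals $J_k$. Then $f\ge0=f(x^*)$ and $|x_k-x^*|\ge a_k/4$. On $J_k\setminus J_{k+1}$,

$$|f'(x)|\ge\mu a_k^2\ge\tfrac\mu4|x-x^*|^2.$$

Outside $J_0$, $|f'(x)|=3x^2\ge\frac34|x-x^*|^2$. These two bounds give $c_0$. ∎

**The Cost of a Correction:**

Near $u^*$, the set $\mathcal U$ contains only indices with $\lambda_i^*=g_i(x^*)=0$. If there are $b$ such indices, a correction minimizes at most $2^b$ convex functions. In an important case no search is needed.

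Let $\Lambda^*$ be the set of multipliers at $x^*$, and consider the local estimate

(23) $$|x-x^*|+\operatorname{dist}(\lambda,\Lambda^*)=O(r(u)).$$

It characterizes noncriticality of $\lambda^*$ and follows from second order sufficiency (see Izmailov and Solodov (2012)).

**Corollary 1.** Under (23), Theorem 1 remains true if each correction minimizes only the function $m_P$ with $P=\{i\in\mathcal I:\lambda_i\ge-g_i(x)\}$.

**Proof.** The analysis uses the correction only through (10). For $u$ near $u^*$, every constraint in $P$ is active at $x^*$, and $\lambda_i^*=0$ on $\mathcal I\setminus P$. So the polyhedron

$$\Lambda_P=\{\hat\lambda\in\Lambda^*:\hat\lambda_i=0\text{ for }i\in\mathcal I\setminus P\}$$

is nonempty. Moreover, $|\lambda_i|\le r(u)$ on $\mathcal I\setminus P$.

By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. There are finitely many sets $P$, so (23) provides $\hat\lambda\in\Lambda_P$ with

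$$|(x^*,\hat\lambda)-u|=O(r(u))=O(D(u)).$$

The point $\hat u=(x^*,\hat\lambda)$ satisfies (11) with $\hat P=P$. The rest of the proof of Proposition 1 now gives (10). ∎

We have not bounded the number of corrections independently of $u_0$, and the constant in the quadratic rate may depend on the run. If $D=O(r^\gamma)$ with $\gamma>\frac12$, however, (10) shows that a correction reduces $r$ to $O(r^{2\gamma})$. Uniformly for nearby starts, only $O(\log\log(1/\varepsilon))$ corrections can then occur before $r\le\varepsilon$.

## Summary

Rules for choosing slacks and multipliers, together with finitely many corrections, extend the three rates of Tapia's theorem to every KKT point satisfying $D=o(r^{1/2})$. The data need Lipschitz second derivatives, and DFP and BFGS need a positive definite Hessian. Otherwise no constraint qualification, strict complementarity, second order condition or isolatedness is used. For this smoothness class, the error bound cannot be relaxed to $D=O(r^{1/2})$. Whether the general correction can be carried out without a combinatorial search remains open.
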